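\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\NPSPACE}{\ensuremath{\mathsf{NPSPACE}}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\tgt}{\mathrm{tgt}}
\newcommand{\Sig}{\mathrm{Sig}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\apart}{\boxtimes}
\newcommand{\together}{\boxminus}

\begin{document}

\title{One room and one sensor: a short proof that sensor selection with privacy constraints is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

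\begin{abstract}
Sensors that monitor an agent may be required to tell some behaviors apart while leaving others confusable. Phatak and Shell formulated the resulting selection problem, MSSADDI, and proved it \PSPACE-complete. Their proof introduces two kinds of auxiliary automata, builds a world out of two nondeterministic automata, and appeals to the \PSPACE-completeness of language inclusion. This paper gives a shorter proof that does none of these things and whose only outside ingredient is Savitch's theorem. Hardness is obtained directly from Turing machines, in a world with one vertex and one sensor (which reports several events), under one constraint of each type. A single unobserved edge serves both to force the sensor on and to point at an error in a purported computation.
\end{abstract}

\section{Introduction}

A system that verifies behavior from sensor readings must observe enough to do its job, and the person observed may insist that it learn little else. Phatak and Shell~\cite{phatak}, extending the model of Rahmani et al.~\cite{rahmani}, express the first demand with \emph{discrimination} constraints and the second with \emph{conflation} constraints. Their main theorem is that choosing sensors subject to both is \PSPACE-complete.

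A small example shows where the difficulty comes from. A clerk sits in a room and types out a long calculation, each line following mechanically from the one before. The room's only sensor logs keystrokes. It does not notice when the clerk winces. The employer needs to distinguish typing from wincing, so the sensor has to be on. The clerk, for her part, does not want to be blamed for bad news. She asks that any transcript which starts from the assigned problem and ends in the verdict `no' should look just like a session in which she winced and then made a slip. Both behaviors are easy to recognize, since the wince shows where to check for the slip. Yet her request can be granted exactly when the \emph{correct} calculation does not end in `no', and that calculation may be exponentially long.

The present paper turns this example into a proof of the full theorem. Section~\ref{sec:room} describes the room, and Section~\ref{sec:complexity} lets a Turing machine set the calculation. The hard instances have one vertex, one sensor, and two constraints. Membership in \PSPACE{} is proved by one argument that covers both types of constraint.

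\section{Related works}

The closest work is the original proof~\cite{phatak}, and we know of no later one. It defines product and signature automata, relates them to the constraints in three lemmas, and imports the complexity of intersection and inclusion for nondeterministic finite automata (NFAs). For hardness, it copies two NFAs into the world graph and installs a sensor for each letter. Every labelled edge then receives a path found by breadth-first search, two itineraries, and a discrimination constraint. We keep two of its ideas: discrimination can force a sensor on, and conflation is an inclusion of languages. The constructions just listed, and both imported facts about NFAs, are not needed.

Conflation is essentially the language-based opacity of discrete event systems~\cite{lin}. Cassez et al.~\cite{cassez} derived the hardness of opacity from NFA universality. Unobservable events have been used to make deterministic systems imitate nondeterministic ones by Balun and Masopust~\cite{balun} and by Yang and Yin~\cite{yang}, and our silent edge is an instance of that device. Describing the erroneous computations of a machine by a small regular language is due to Meyer and Stockmeyer~\cite{meyer} (see also~\cite[Sec.~10.6]{ahu}), and the on-the-fly subset construction in our upper bound is standard. What we add is the observation that itineraries can carry the whole computation, so that the world and its sensors may be made trivial. We use these earlier techniques, but assume none of the hardness results they were devised for.

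\section{Problem statement and definitions}

The model is that of~\cite{rahmani,phatak}, with condensed notation.

\begin{definition}[World graph]
A \emph{world graph} $\G$ is a finite directed multigraph with vertices $V$, edges $E$, endpoint maps $\src,\tgt\colon E\to V$, and an initial vertex $v_0$. It comes with a nonempty finite set $S$ of sensors, pairwise disjoint event sets $Y_s$ for $s\in S$, and a label $\lambda(e)\subseteq\bigcup_{s\in S}Y_s$ on each edge $e$. A \emph{walk} is a string of consecutive edges starting at $v_0$. The empty string is a walk ending at $v_0$.
\end{definition}

\begin{definition}[Signature]
For $M\subseteq S$, let $\lambda_M(e)=\lambda(e)\cap\bigcup_{s\in M}Y_s$, regarded as a single symbol. If this set is empty, then $\lambda_M(e)$ is instead the empty string $\epsilon$, and $e$ is called \emph{silent}. The \emph{signature} of a walk $e_1\cdots e_r$ is the string $\lambda_M(e_1)\cdots\lambda_M(e_r)$.
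\end{definition}

\begin{definition}[Itinerary]
An \emph{itinerary} $\I$ is a deterministic finite automaton (DFA) over the alphabet $E$. We write $\Lang(\I)$ for its language, and $\Sig_M(\I)$ for the set of signatures of the walks in $\Lang(\I)$.
\end{definition}

\begin{definition}[Satisfying sensor selection]
A \emph{discernment designation} $\D$ is a finite collection of itineraries together with constraints on pairs of them. A set $M\subseteq S$ satisfies
\begin{itemize}
\item a \emph{discrimination constraint} $[\I_1,\I_2]^{\apart}$ when $\Sig_M(\I_1)\cap\Sig_M(\I_2)=\varnothing$;
\item a \emph{conflation constraint} $(\I_1,\I_2)^{\together}$ when $\Sig_M(\I_1)\subseteq\Sig_M(\I_2)$.
\end{itemize}
It satisfies $\D$ when it satisfies every constraint in $\D$.
\end{definition}

\medskip
\noindent\fbox{\parbox{0.96\columnwidth}{%
\textbf{Decision Problem: Minimal sensor selection to accommodate a discernment designation in itineraries (MSSADDI)}\\[3pt]
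\emph{Input:} A world graph $\G$, a discernment designation $\D$, and $k\in\mathbb{N}$.\\
\emph{Output:} Some $M\subseteq S$ with $|M|\le k$ that satisfies $\D$, or `\textsc{Infeasible}' if there is none.}}
\medskip

An instance is \emph{feasible} if such an $M$ exists. Completeness refers to deciding feasibility, under polynomial-time many-one reductions.

\section{One-Room Worlds}
\label{sec:room}

\begin{definition}[One-room world]
Let $\Gamma$ be a nonempty finite alphabet and let $\tau\notin\Gamma$. The world graph $\G_\Gamma$ has one vertex, with loops $E=\Gamma\cup\{\tau\}$, and one sensor $s$, with $Y_s=\Gamma$. Its labels are $\lambda(\tau)=\varnothing$ and $\lambda(a)=\{a\}$ for $a\in\Gamma$.
\end{definition}

Every string $w\in E^*$ is a walk here. With the sensor off, its signature is $\epsilon$. With the sensor on, and $\{a\}$ identified with $a$, its signature is $\pi(w)$, where $\pi$ erases each $\tau$.

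For $e\in E$, let $\I_e$ be an itinerary accepting just the one-edge walk $e$, and fix any $a\in\Gamma$. Given itineraries $\A$ and $\B$, let $\D(\A,\B)$ have the two constraints
\[
[\I_\tau,\I_a]^{\apart}\qquad\text{and}\qquad(\A,\B)^{\together}.
\]

\begin{lemma}\label{lem:room}
The instance $\langle\G_\Gamma,\D(\A,\B),1\rangle$ is feasible if and only if $\pi(\Lang(\A))\subseteq\pi(\Lang(\B))$.
\end{lemma}

\begin{proof}
The discrimination constraint fails for $M=\varnothing$ and holds for $M=\{s\}$. For $M=\{s\}$, the conflation constraint is the stated inclusion.
\end{proof}

\section{Complexity of MSSADDI}
\label{sec:complexity}

\subsection{Background and preliminaries}

We quote one result, and use it only for the upper bound.

\begin{lemma}[Savitch~\cite{savitch}]\label{lem:savitch}
$\NPSPACE=\PSPACE$.
\end{lemma}

\subsection{Hardness of MSSADDI}

\begin{lemma}\label{lem:upper}
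MSSADDI is in \PSPACE.
\end{lemma}

\begin{proof}
Try each $M$ with $|M|\le k$ against each constraint, reusing space. By Lemma~\ref{lem:savitch}, it suffices to detect a violation of one constraint, on $\I_1$ and $\I_2$ say, in nondeterministic polynomial space. A violation is a string $z\in\Sig_M(\I_1)$ that lies inside $\Sig_M(\I_2)$ (for discrimination) or outside it (for conflation).

Let $X_j(z)$ be the set of pairs (state of $\I_j$, vertex) reached by the walks with signature $z$. Then $z\in\Sig_M(\I_j)$ exactly when some pair in $X_j(z)$ has an accepting state. The set $X_j(\epsilon)$ is obtained from the initial pair by following any number of silent edges. The set $X_j(z\sigma)$ is obtained from $X_j(z)$ by following one edge $e$ with $\lambda_M(e)=\sigma$ and then any number of silent edges. Both are graph searches on polynomially many pairs. So we guess $z$ one symbol at a time, store only the current $X_1$ and $X_2$, and test them at the end.
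\end{proof}

For the lower bound, $\A$ will describe the clerk's transcripts that end in `no', and $\B$ her sessions with a wince and a slip.

\begin{lemma}\label{lem:lower}
MSSADDI is \PSPACE-hard, even with one vertex, one sensor, one constraint of each type, and $k=1$.
\end{lemma}

\begin{proof}
Let $L\in\PSPACE$. Fix a deterministic one-tape Turing machine $T$ deciding $L$, and a polynomial $p$, such that on input $x$ the head stays within the first $p(|x|)>|x|$ cells. Write a configuration as the contents of these cells, with the scanned symbol paired with the state, and let a halting configuration be its own successor. Let $\Gamma$ consist of the tape symbols, the state--symbol pairs, and a separator $\#$. Let $R\subseteq\Gamma$ be the set of pairs whose state is rejecting.

The run $C_0,C_1,\dots$ of $T$ on $x$ gives an infinite string
\[
h=h_1h_2h_3\cdots=\#C_0\#C_1\#C_2\cdots.
\]
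Put $u=\#C_0\#$ and $n=|u|\ge3$. The symbol $n-1$ places after a cell is that cell one step later, which is determined by the cell and its two neighbors in $h$. The symbol $n-1$ places after a $\#$ is again $\#$. Hence some $f\colon\Gamma^3\to\Gamma$, depending only on $T$, satisfies
\begin{equation}\label{eq:rule}
h_{i+n}=f(h_i,h_{i+1},h_{i+2})\qquad\text{for all } i\ge1.
\end{equation}
Call a string in $\Gamma^*$ \emph{faulty} if it breaks this rule, that is, if it has a substring in
\[
W=\{\,abc\,y\,d \;:\; a,b,c,d\in\Gamma,\ y\in\Gamma^{n-3},\ d\ne f(a,b,c)\,\}.
\]
Rule~\eqref{eq:rule} determines each symbol after the first $n$ from earlier ones. So a string beginning with $u$ is a prefix of $h$ exactly when it is not faulty.

Now take itineraries over $\G_\Gamma$ with
\[
\Lang(\A)=u\,\Gamma^*R,\qquad \Lang(\B)=\Gamma^*\,\tau\,W\,\Gamma^*.
\]
The DFA $\A$ matches $u$ and then remembers whether the latest symbol is in $R$. The DFA $\B$ waits for $\tau$, stores the next three symbols $abc$, counts off $n-3$ more, and checks that the following one differs from $f(a,b,c)$; it then loops on $\Gamma$ in an accepting state. All other moves lead to a rejecting sink. Both DFAs have $O(n|\Gamma|^3)$ states and are built from $x$ in polynomial time.

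Erasing $\tau$ leaves $\Lang(\A)$ unchanged and turns $\Lang(\B)$ into the set of faulty strings. By Lemma~\ref{lem:room},
\begin{align*}
&\langle\G_\Gamma,\D(\A,\B),1\rangle\text{ is feasible}\\
&\qquad\iff\text{every string in }u\,\Gamma^*R\text{ is faulty}\\
&\qquad\iff\text{no prefix of }h\text{ lies in }u\,\Gamma^*R\\
&\qquad\iff T\text{ does not reject }x\iff x\in L.
\end{align*}
The third equivalence holds because a rejecting configuration, once reached, repeats forever.
\end{proof}

\begin{theorem}
MSSADDI is \PSPACE-complete.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:upper} gives membership and Lemma~\ref{lem:lower} gives hardness.
\end{proof}

The proof is now complete. Three remarks relate it to the reduction in~\cite{phatak}.

\begin{remark}[A fixed world]
There, the world graph grows with the input. Here $\G_\Gamma$ depends only on $T$. Taking $L$ to be any \PSPACE-complete language thus gives a single world graph on which MSSADDI is \PSPACE-complete.
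\end{remark}

\begin{remark}[One event per sensor]
The sensors in that reduction report one event each. To have this property in place of a single sensor, give each $a\in\Gamma$ its own sensor, impose $[\I_\tau,\I_a]^{\apart}$ for every $a$, and set $k=|\Gamma|$. Only $M=S$ meets these constraints, and the rest of the argument is unchanged.
\end{remark}

\begin{remark}[Starting from NFA inclusion]
If the hardness of NFA inclusion is granted, as it is in~\cite{phatak}, the Turing machine can be skipped. Number the transitions of an NFA over $\Gamma$, and spell a run by writing $\tau^j a$ for transition number $j$, where $a$ is its letter (cf.~\cite{balun}). The spellings of accepting runs are recognized by a DFA of polynomial size, which stores the current state and counts $\tau$'s. Erasing $\tau$ recovers the NFA's language. Doing this for two NFAs and applying Lemma~\ref{lem:room} is the entire reduction.
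\end{remark}

\section{Conclusion and Future Works}

We reproved the \PSPACE-completeness of MSSADDI from the definitions and Savitch's theorem. The proof shows that the hardness needs neither a large environment nor a large choice of sensors: it is already present when one conflation constraint must be checked for one sensor.

Our hard instances rely on itineraries that count up to a polynomial. A natural next question is which restrictions on itineraries make the problem tractable in small worlds while still expressing useful privacy requirements.

\end{document}
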